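# Sharp Limits for Simulation-Based Audits of Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerunning a bandit design in simulation requires values for the unknown parameters of the other arms. Cho, Bibaut and Kallus use one optimistically biased value and give asymptotic guarantees for three families of designs. We ask which values must be simulated to obtain a finite-sample guarantee under every design. We study *audits*: a test is fixed in advance, and its rejection stands only if its type I error is at most $\alpha$ at nuisance values chosen from the same data.

For Gaussian or Bernoulli arms, auditing an explicit region gives level $\alpha$ under every design, with no Berger–Boos penalty. With two unit-variance Gaussian arms, the region is the estimate plus or minus one standard error, and no smaller multiple works. In that model, auditing only the plug-in estimate inflates the error by a worst-case factor of exactly $3^{3/4}/2\approx1.14$. No deterministic, design-independent function of the nuisance arm's outcomes does better, yet auditing one posterior draw causes no inflation. With three Gaussian arms, every design-independent rule for choosing one value fails. For each such rule, some design gives the test of Cho et al. a type I error whose limit superior is one.

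## 1 Introduction

Adaptive experiments assign treatments using the outcomes seen so far. As a result, familiar tests can exceed their nominal error rates. Since the design is usually a known program, the analyst can rerun it under the null hypothesis and observe how a test behaves. However, a null hypothesis about one arm does not specify the other arms, which also influence the sampling.

Cho, Bibaut and Kallus [1] observe that plugging in estimates of these nuisances can inflate type I error, and that scanning all their values is expensive. They propose *simulation with optimism*, which simulates at a single value whose positive bias dominates $\sqrt{\log\log N/N}$ for an arm pulled $N$ times. Their guarantee is pointwise and asymptotic. It covers explore-then-commit, UCB and certain clipped designs, and they identify the lack of a general validity condition as a main limitation.

We examine how far simulation at a few data-dependent nuisance values can be pushed. Simulation can be used to choose a critical value, as in [1], or to check the error rate of a test that is already specified. We call the second use an audit. Any test can be audited, including that of [1].

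**Contributions.** Our positive results hold in finite samples for every design that pulls each arm at least once, or twice if variances are unknown. Unlike [1], they require parametric arms.

- For any number of Gaussian or Bernoulli arms, auditing an explicit region controls type I error at level $\alpha$. For unit-variance Gaussian arms, no dilation of the region by a factor below one does so (Theorem 1).
- For two unit-variance Gaussian arms, the best worst-case inflation of a deterministic, design-independent rule based on the nuisance arm's outcomes is $3^{3/4}/2$. The plug-in estimate attains it. The inflation of an optimistic audit is unbounded as the horizon grows (Theorem 2).
- In the same model, an audit at one draw from the flat-prior posterior has level $\alpha$ (Theorem 3).
- With three Gaussian arms, no design-independent choice of one nuisance value, deterministic or random, makes the test of [1] valid for all designs. The same holds for audits (Theorem 4).

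**Outline.** We discuss earlier work next. Section 2 defines audits, Section 3 gives their guarantees and matching lower bounds, and Section 4 treats three arms. All proofs are in Appendix A.

### 1.1 Related Works

**Inference After Adaptive Sampling.** Reweighting restores asymptotic normality under exploration conditions [2]. Confidence sequences cover all designs at an iterated-logarithm cost in width [3]. Nair and Janson [4] use the known design to build exact randomization tests, and Chen and Andrews [5] derive optimal conditional inference for batched experiments. These methods construct particular tests, whereas an audit applies to any test.

**Simulation at an Estimated Nuisance.** Resampling at estimated parameters is well established for adaptive and sequential trials [6, 7]. Leeb and Pötscher [8] explain how estimated critical values can lose size control. Praharaj et al. [9] use a fitted simulator for asymptotic inference on a policy's average reward. Meng's factor-two bound for posterior predictive $p$-values [10] holds on average over a prior. Model checks at a single posterior draw [11, 12] are calibrated on average over a prior or asymptotically. Theorem 3 uses the same kind of draw, but holds at every parameter value and horizon.

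**Searching Over Nuisances.** Berger and Boos [13] maximize a $p$-value over a $1-\beta$ confidence set and add $\beta$. Dufour [14] develops maximized Monte Carlo tests, and Zhao [15] bounds the simulation budget needed for worst-case critical values. Closest to our setting, Yang, Thompson and Sklar [16] validate a fixed test for an adaptive design by simulating across a bounded region. To restrict that region using the data, they suggest the Berger–Boos correction. Theorem 1 shows that, in our models, validating a fixed test needs neither a confidence set nor a correction.

**Sources of the Proof Techniques.** We treat the rejection probability as a potential whose kernel is the likelihood. Bounding a potential by its values on or near its support is the subject of the classical maximum principles of Frostman and Ugaheri; see [17]. Lemma 1 uses a known entropy inequality from the theory of two pure quantum states [18], proved here through the convex function of Wootters [19]. To our knowledge, the four theorems are new.

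## 2 Notation and Set-up

There are $K\ge2$ arms and $T$ rounds. In round $t$, a known design $\pi$ draws an arm $A_t\sim\pi_t(\cdot\mid H_{t-1})$ and observes a fresh outcome $X_t$ from that arm. We write $H=(A_t,X_t)_{t\le T}$ for the full history. The final count and sample mean of arm $a$ are $N_a$ and $\hat\mu_a$.

The null hypothesis is $\mu_1=\theta_0$. The remaining parameters form the nuisance $\eta$, and $\mathbb P_\eta$ denotes the law of $H$ under the null.

**Assumption 1 (Arm Models).** Every arm is always pulled at least once, and one of the following holds.

- **(G)** Arm $a$ is $N(\mu_a,1)$, and $\eta=(\mu_2,\dots,\mu_K)\in\mathbb R^{K-1}$.
- **(Be)** Arm $a$ is Bernoulli$(\mu_a)$, and $\eta=(\mu_2,\dots,\mu_K)\in[0,1]^{K-1}$.
- **(GV)** Arm $a$ is $N(\mu_a,\sigma_a^2)$, and $\eta$ also contains $\sigma_1,\dots,\sigma_K>0$. Every arm is always pulled at least twice.

Models (GV) and (Be) are those from which [1] simulates. We assume no positivity, stability or monotonicity of the design.

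### 2.1 Problem Statement

**Definition 1 (Audit).** A *candidate* is a measurable function $\xi(H)\in[0,1]$, fixed in advance, that gives a probability of rejection. Its error function is $g(\eta)=\mathbb E_\eta\xi(H)$. Given a set of nuisance values $\mathcal E(H)$ and $\alpha\in(0,1)$, the *audited test* rejects when the candidate rejects and $g\le\alpha$ throughout $\mathcal E(H)$.

An audit leaves a candidate unchanged if it already has level $\alpha$. For other candidates, the difficulty is that the same data determine both the rejection and where the check takes place.

**Definition 2 (Inflation Factor).** A *nuisance rule* selects one value $\tilde\eta$ from $H$, possibly using independent randomness. It may depend on $T$ and $\theta_0$, but not on $\pi$, $\xi$ or $\alpha$. Its *inflation factor* is
$$
\sup_{\pi,\,\xi,\,\alpha,\,\eta}\ \frac1\alpha\,\mathbb E_\eta\big[\xi(H)\,\mathbf 1\{g(\tilde\eta)\le\alpha\}\big].
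$$

## 3 Simulation-Based Audits

### 3.1 Pseudocode for the Audit

> **Algorithm 1: Audited Test**
> 1. **Input:** history $H$, design $\pi$, null value $\theta_0$, candidate $\xi$, level $\alpha$.
> 2. Run the candidate on $H$. If it accepts, accept.
> 3. For $\eta\in\mathcal E(H)$, evaluate $g(\eta)$ by rerunning $\pi$ under $(\theta_0,\eta)$ and applying the candidate.
> 4. Reject if all these values are at most $\alpha$.

Our theorems treat $g$ as evaluated exactly, which corresponds to the limit of infinitely many simulations taken in [1].

**Remark 1 (Finitely Many Simulations).** At a single point, one can require an exact $1-\delta$ binomial upper confidence bound on $g$ to be at most $\alpha$. A point with $g>\alpha$ then passes with probability at most $\delta$, so our error bounds increase by at most $\delta$. In model (G), Pinsker's inequality gives $|g(\eta)-g(\eta')|\le\sqrt T\|\eta-\eta'\|_\infty/2$. The same conclusion therefore holds for a bounded region if the bound $\alpha-\varepsilon$ is required on a $2\varepsilon/\sqrt T$-net.

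### 3.2 Error Control Under Every Design

Let $S_a=N_a(\hat\mu_a-\mu_a)$. In model (GV), let $W_a=\sum_{t:A_t=a}(X_t-\mu_a)^2/\sigma_a^2$, with $\mu_1=\theta_0$. Define
$$
Q_H(\eta)=
\begin{cases}
\sum_{a\ge2}(S_a^2-N_a) & \text{(G)},\\[2pt]
\sum_{a\ge2}\big(S_a^2-N_a\mu_a(1-\mu_a)\big) & \text{(Be)},\\[2pt]
\sum_{a\ge2}\big(S_a^2/\sigma_a^2-N_a\big)+\frac12\sum_{a\ge1}\big((W_a-N_a)^2-2W_a\big) & \text{(GV)}.
\end{cases}
$$

**Theorem 1 (Error Control Without a Penalty).** *Let Assumption 1 hold.*

1. *Take $\mathcal E(H)=\{\eta:Q_H(\eta)\le0\}$. For every design, candidate and $\alpha\in(0,1)$, the audited test rejects with probability at most $\alpha$ under every $\mathbb P_\eta$.*
2. *In model (G), let $T\ge2K-1$ and $0\le\kappa<1$. If the region is replaced by $\{\eta:\sum_{a\ge2}S_a^2\le\kappa\sum_{a\ge2}N_a\}$, then part 1 fails for some design, candidate and $\alpha$.*

With two arms in model (G), the region is
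$$
\big[\hat\mu_2-1/\sqrt{N_2},\ \hat\mu_2+1/\sqrt{N_2}\big].
$$
With two Bernoulli arms, it is the Wilson interval with $z=1$.

The Gaussian endpoints are the inflection points of the likelihood. Wherever $g>\alpha$, every history that passes the audit has a strictly convex likelihood. The audited rejection probability is a mixture of these likelihoods, so it cannot have a positive maximum there.

**Remark 2 (The Region Need Not Cover the Truth).** Consider the two-armed design that pulls arm 2 until $\sqrt{N_2}\,|\hat\mu_2|>2$ or one round remains, and then switches to arm 1. Under $\mu_2=0$, the law of the iterated logarithm shows that the region misses $\mu_2$ with probability tending to one. Theorem 1 still applies.

Taking the test of [1] as the candidate gives a validity condition that can be checked from the data and is the same for all designs. Inverting the audited tests over $\theta_0$ gives a confidence set with finite-sample coverage.

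### 3.3 Auditing a Single Nuisance Value

Optimism is computationally attractive because it uses one nuisance value. For two arms, we can determine the exact cost of this restriction. Let
$$
C_*=3^{3/4}/2\approx1.1398.
$$

**Theorem 2 (The Best Deterministic Rule).** *Consider model (G) with $K=2$ and $T\ge3$.*

1. *The plug-in rule $\tilde\eta=\hat\mu_2$ has inflation factor exactly $C_*$.*
2. *Every nuisance rule that is a deterministic function of the outcomes of arm 2 has inflation factor at least $C_*$.*
3. *The rule $\tilde\eta=\hat\mu_2+b(N_2)/\sqrt{N_2}$ has inflation factor at least $\exp(b(T-2)^2/2)$.*

The choice $b(N)=\log\log N$ used in [1] thus has unbounded inflation as an audit rule. In contrast, a plug-in audit with threshold $\alpha/C_*$ has level $\alpha$ under every two-armed design in this model. Randomization removes the remaining loss.

**Theorem 3 (One Posterior Draw Suffices).** *In model (G) with $K=2$, draw $\tilde\eta\sim N(\hat\mu_2,1/N_2)$ given $H$. For every design, candidate, $\alpha\in(0,1)$ and $\eta$,*
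$$
\mathbb E_\eta\big[\xi(H)\,\mathbf 1\{g(\tilde\eta)\le\alpha\}\big]\le\alpha.
$$

The value $\tilde\eta$ is drawn once, as in a step of Thompson sampling, and all reruns use it.

**Remark 3 (Differences in Means).** To test $\mu_1-\mu_2=\theta_0$ in model (G), subtract $\theta_0$ from the outcomes of arm 1 and pool them with those of arm 2. The likelihood keeps the same form. Hence the upper bounds in Theorems 1–3 hold with the pooled count and mean in place of $N_2$ and $\hat\mu_2$.

## 4 Lower Bounds with Three Arms

We recall the *resimulation test* of [1, Algorithm 2], with infinitely many simulations. Let $F$ be the distribution function of the sample mean of arm 1 when the design is rerun with Gaussian arms of means $(\theta_0,\tilde\eta)$. The test rejects if $F(\hat\mu_1)\notin[\alpha/2,1-\alpha/2]$. We allow the reruns to use either the true variances or the sample variances.

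**Theorem 4 (No Universal Nuisance Rule).** *Consider model (G) with $K=3$. In parts 1 and 2, fix $\alpha\in(0,1)$ and any sequence of nuisance rules, possibly randomized, indexed by $T$.*

1. *There are a fixed $\eta$ and designs indexed by $T$, with $\min_aN_a\to\infty$ surely, such that*
$$
\limsup_{T\to\infty}\mathbb P_\eta(\text{the resimulation test rejects})=1.
$$
2. *For every $\lambda\in(\alpha,1)$, there are a fixed $\eta$, such designs and candidates for which the test audited at $\tilde\eta$ has type I error with limit superior $\lambda$.*
3. *For every $b,C>0$, there are a horizon, design, candidate and level $\alpha$ for which the test audited on the box $\{\eta:|\mu_a-\hat\mu_a|\le b/\sqrt{N_a},\ a=2,3\}$ has type I error above $C\alpha$.*

The designs in part 1 satisfy the infinite sampling assumption of [1]. Thus no design-independent change to the bias can extend their Theorem 1 to all designs satisfying that assumption. Part 2 shows that our Theorems 2 and 3 stop at two arms.

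Part 3 explains a feature of Theorem 1. In model (G), its region has half-width $(\sum_{a'\ge2}N_{a'})^{1/2}/N_a$ along arm $a$, which is many standard errors for a rarely pulled arm. No fixed number of standard errors can replace it.

**Conclusion.** For Gaussian and Bernoulli arms, a simulation check on a data-dependent region certifies a prespecified test in finite samples under any design. With two unit-variance Gaussian arms, one posterior draw is enough, and the plug-in estimate loses exactly the factor $3^{3/4}/2$. With three such arms, no design-independent single value is enough.

## Appendix A: Proofs of Theoretical Results

Write $\gamma(y)=e^{-y^2/2}$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**The Likelihood.** The assignment probabilities do not involve $\eta$. Hence $\mathbb P_\eta(dh)=\ell_h(\eta)\,\nu(dh)$, where $\ell_h$ is the product of the outcome densities. The measure $\nu$ combines the assignment probabilities with Lebesgue or counting measure. By Scheffé's lemma, $g$ is continuous. In model (G),
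$$
\ell_h(\eta)=c(h)\prod_{a\ge2}\gamma\big(\sqrt{N_a}\,(\mu_a-\hat\mu_a)\big). \tag{1}
$$

**Screening Experiments.** Our lower bounds for audits use the following construction. A first stage pulls only the nuisance arms and leaves at least $K$ rounds. The design then *continues* with probability $r$, a function of the first-stage data.

- If it continues, all remaining rounds go to arm 1, and the candidate is a $z$-test of level $\lambda\in(0,1)$ on those outcomes.
- Otherwise, it cycles through arms $2,\dots,K,1$, and the candidate accepts.

Thus $g(\eta)=\lambda\,\mathbb E_\eta r$. Whenever the candidate rejects, the nuisance arms have only their first-stage data.

### A.1 Proof of Theorem 1

**Part 1.** Let $\psi(h)=\xi(h)\mathbf 1\{g\le\alpha\text{ on }\mathcal E(h)\}$. This function is measurable. Indeed, the relatively open set $\{g>\alpha\}$ is a countable union of compact sets $C_j$, and the audit fails exactly when $\min_{C_j}Q_h\le0$ for some $j$.

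*Step 1: a differential identity.* Define $D_a$ as $\partial_{\mu_a}$ in (G), as $\mu_a(1-\mu_a)\partial_{\mu_a}$ in (Be), and as $\sigma_a\partial_{\mu_a}$ in (GV). Direct differentiation gives the following.

- In (G), $D_a\ell_h=S_a\ell_h$ and $D_aS_a=-N_a$.
- In (Be), $D_a\ell_h=S_a\ell_h$ and $D_aS_a=-N_a\mu_a(1-\mu_a)$.
- In (GV), $D_a\ell_h=(S_a/\sigma_a)\ell_h$ and $D_a(S_a/\sigma_a)=-N_a$. With $D'_a=\partial/\partial\log\sigma_a$, also $D'_a\ell_h=(W_a-N_a)\ell_h$ and $D'_aW_a=-2W_a$.

Let $\mathcal L=\sum_{a\ge2}D_a^2$, adding $\frac12\sum_{a\ge1}(D'_a)^2$ in (GV). In all three models,
$$
\mathcal L\ell_h=Q_h\,\ell_h. \tag{2}
$$

*Step 2: existence of a maximum.* For $M\ge1$, let $\Lambda_M$ consist of the histories with $\max_t|x_t|\le M$. In (GV), also require each arm's sample variance, with divisor $N_a$, to be at least $1/M$. Then $\nu(\Lambda_M)<\infty$, and $\mathbb P_\eta(\Lambda_M)\uparrow1$ as $M\to\infty$. Put
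$$
f_M(\eta)=\int_{\Lambda_M}\psi(h)\ell_h(\eta)\,\nu(dh)\le g(\eta).
$$
The derivatives of $\ell_h$ are bounded on $\Lambda_M$, locally uniformly in $\eta$, so we may differentiate under the integral.

In (Be), $f_M$ is a polynomial on a cube. In (G), it vanishes at infinity. In (GV), the likelihood factor of arm $a$ is at most
$$
\left[\frac1{\sigma_a}\exp\left(-\frac{1/M+(\hat\mu_a-\mu_a)^2}{2\sigma_a^2}\right)\right]^{N_a}.
$$
This is bounded and vanishes as $(\mu_a,\log\sigma_a)$ leaves every compact set, uniformly on $\Lambda_M$. So in every model $f_M$ attains its maximum at some $\eta^\circ$.

*Step 3: the maximum principle.* At a maximum, each interior coordinate has zero first derivative and nonpositive second derivative. In (Be), $D_a^2f_M$ vanishes when $\mu_a\in\{0,1\}$. Therefore $\mathcal Lf_M(\eta^\circ)\le0$.

Suppose that $f_M(\eta^\circ)>\alpha$. Then $g(\eta^\circ)>\alpha$, so $\eta^\circ\notin\mathcal E(h)$ whenever $\psi(h)>0$. All such $h$ have $Q_h(\eta^\circ)>0$. By (2) and $f_M(\eta^\circ)>0$,
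$$
\mathcal Lf_M(\eta^\circ)=\int_{\Lambda_M}\psi(h)\,Q_h(\eta^\circ)\,\ell_h(\eta^\circ)\,\nu(dh)>0,
$$
a contradiction. Hence $f_M\le\alpha$ everywhere. Letting $M\to\infty$ proves part 1.

**Part 2.** Let $d=K-1$ and choose $\sqrt{\kappa d}<\rho_1<\rho_2<\sqrt d$. Use a screening experiment that pulls each nuisance arm once, giving $Y\sim N(\eta,I_d)$. Continue exactly when $\rho_1\le\|Y\|\le\rho_2$.

For $V$ uniform on the unit sphere,
$$
\mathbb EV_1^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k},
$$
so $\mathbb Ee^{tV_1}\le e^{t^2/(2d)}$. A change of measure now gives
$$
g(\eta)=\lambda\,\mathbb E_0\big[r\,e^{\eta\cdot Y-\|\eta\|^2/2}\big]\le g(0)\exp\big(-(1-\rho_2^2/d)\|\eta\|^2/2\big).
$$
When the candidate rejects, the audited region is the ball of radius $\sqrt{\kappa d}$ around $Y$. Its points have norm at least $\rho_1-\sqrt{\kappa d}$. Set
$$
\alpha=g(0)\exp\big(-(1-\rho_2^2/d)(\rho_1-\sqrt{\kappa d})^2/2\big).
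$$
Every rejection passes the audit, so the type I error at $\eta=0$ is $g(0)>\alpha$. ∎

### A.2 Proof of Theorem 2

Write $\mathrm{kl}(p,m)$ for the Bernoulli Kullback–Leibler divergence and $h_2$ for binary entropy, both in nats.

**Lemma 1 (An Information Bound).** *Let $s\in(0,1)$, $p=1-s^2$ and $q=(1-s)^2$. For $\omega\in[0,1]$ and $m=\omega p+(1-\omega)q$,*
$$
\omega\,\mathrm{kl}(p,m)+(1-\omega)\,\mathrm{kl}(q,m)\le\log C_*.
$$

*Proof.* The left side is the mutual information $I$ between a Bernoulli$(\omega)$ input and an output that is Bernoulli$(p)$ or Bernoulli$(q)$ according as the input is 1 or 0. Set
$$
Z=\sqrt{pq}+\sqrt{(1-p)(1-q)}=\sin\big(\arcsin s+\arcsin(1-s)\big).
$$
Since $\arcsin$ is convex on $[0,1]$, the angle lies in $[\pi/3,\pi/2]$. Thus $\sqrt3/2\le Z\le1$.

Let $\Psi(c)=h_2((1-w)/2)$, where $w=\sqrt{1-c^2}$. For $0<c<1$,
$$
\Psi'(c)=\frac{c\,\operatorname{artanh}w}{w}>0,\qquad \Psi''(c)=\frac{\operatorname{artanh}w-w}{w^3}>0.
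$$
Also $h_2(t)=\Psi(2\sqrt{t(1-t)})$. Put $c=2\sqrt{\omega(1-\omega)}$, so the input has entropy $\Psi(c)$. By Jensen's inequality, its conditional entropy given the output is
$$
\sum_yP(y)\,\Psi\big(2\sqrt{P(0\mid y)P(1\mid y)}\big)\ge\Psi\Big(2\sum_y\sqrt{P(0,y)P(1,y)}\Big)=\Psi(cZ).
$$
The function $c\mapsto\Psi(c)-\Psi(cZ)$ is nondecreasing because $\Psi'(c)\ge Z\Psi'(cZ)$. Hence
$$
I\le\Psi(1)-\Psi(Z)\le\log2-h_2(1/4)=\log C_*.\qquad∎
$$

**Upper Bound in Part 1.** Let $\psi=\xi\,\mathbf 1\{g(\hat\mu_2)\le\alpha\}$ and $f(\eta)=\mathbb E_\eta\psi\le g(\eta)$. It suffices to consider $\eta_0$ with $f(\eta_0)>\alpha$. Let $(\eta_-,\eta_+)$ be the component of $\{g>\alpha\}$ containing $\eta_0$. Then $f\le\alpha$ at each finite endpoint, and $\hat\mu_2\notin(\eta_-,\eta_+)$ whenever $\psi>0$.

Both endpoints are finite. If neither were, then $\psi=0$. If only $\eta_+$ were finite, then $\psi>0$ would imply $\hat\mu_2\ge\eta_+$, and (1) would give $f(\eta_0)\le f(\eta_+)\le\alpha$. The remaining case is symmetric.

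Put $\Delta=\eta_+-\eta_-$, $s=(\eta_+-\eta_0)/\Delta$ and $L_\pm=\ell_h(\eta_\pm)/\ell_h(\eta_0)$. Take $p,q$ as in Lemma 1. If $\hat\mu_2=\eta_++y\Delta$ with $y\ge0$, then
$$
p\log L_++(1-p)\log L_-=\frac{N_2\Delta^2}{2}\big[(y+s)^2-(1-s^2)y^2-s^2(y+1)^2\big]=N_2\Delta^2s(1-s)y\ge0.
$$
The weight $p$ does not depend on $N_2$, which is why adaptivity has no effect. For any $m\in(0,1)$, the weighted AM–GM inequality gives
$$
mL_++(1-m)L_-\ge e^{-\mathrm{kl}(p,m)}L_+^pL_-^{1-p}\ge e^{-\mathrm{kl}(p,m)}.
$$
If $\hat\mu_2\le\eta_-$, the symmetric calculation gives the lower bound $e^{-\mathrm{kl}(q,m)}$.

Let $\omega=\mathbb E_{\eta_0}[\psi\mathbf 1\{\hat\mu_2\ge\eta_+\}]/f(\eta_0)$ and $m=\omega p+(1-\omega)q$. Then
$$
\begin{aligned}
\alpha&\ge mf(\eta_+)+(1-m)f(\eta_-)=\mathbb E_{\eta_0}\big[\psi\,(mL_++(1-m)L_-)\big]\\
&\ge f(\eta_0)\big[\omega e^{-\mathrm{kl}(p,m)}+(1-\omega)e^{-\mathrm{kl}(q,m)}\big]\ge f(\eta_0)/C_*,
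\end{aligned}
$$
by Jensen's inequality and Lemma 1. The matching lower bound follows from part 2.

**Parts 2 and 3.** Use screening experiments with $n=T-2$ first-stage pulls. Let $X=\sqrt n\,\hat\mu_2$ and $Y=\sqrt n\,\tilde\eta$, both computed from these $n$ outcomes. Let $\Gamma\subset\mathbb R^2$ be the support of $(X,Y)$ under $\eta=0$. Its projection on the first coordinate is dense in $\mathbb R$. Denote the rule's inflation factor by $C$.

*Step 1: two-point configurations.* Take $(x_1,y_1),(x_2,y_2)\in\Gamma$ and weights $w_1,w_2\ge0$, not both zero. We claim that, for every $t$,
$$
C\ge\frac{U(t)}{\max\{U(y_1),U(y_2)\}},\qquad U(t)=\sum_iw_i\gamma(t-x_i). \tag{3}
$$
The events $B_i=\{|X-x_i|<\delta,\ |Y-y_i|<\delta\}$ have positive probability. Continue with probability
$$
r=\varepsilon\sum_i\frac{w_i\gamma(x_i)}{\mathbb P_0(B_i)}\mathbf 1_{B_i},
$$
where $\varepsilon>0$ is small enough that $r\le1$. As $\delta\to0$,
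$$
\frac{g(t/\sqrt n)}{\lambda\varepsilon}=\sum_iw_i\gamma(x_i)\,\mathbb E_0\big[e^{tX-t^2/2}\mid B_i\big]\longrightarrow U(t),
$$
locally uniformly in $t$. Let $\alpha$ be the supremum of $g(y/\sqrt n)$ over $y$ within $\delta$ of $y_1$ or $y_2$. Every rejection passes the audit, so $C\ge g(t/\sqrt n)/\alpha$. Letting $\delta\to0$ proves (3).

Taking both points equal to $(x,y)$ and $t=x$ gives $C\ge e^{(y-x)^2/2}$. This proves part 3.

*Step 2: choosing the points.* Let $a=\sqrt{(\log3)/2}<1$. If $|y-x|\ge a$ somewhere on $\Gamma$, then $C\ge3^{1/4}>C_*$. So assume $|y-x|<a$ throughout $\Gamma$.

For $\delta>0$ and $k=0,1,\dots$, choose a point of $\Gamma$ whose first coordinate is within $\delta$ of $2ak$. The offsets $y-x$ of these points are bounded, so they cannot decrease by $\delta$ or more at every step. Select a consecutive pair where they do not. The right side of (3) is continuous and invariant under a common translation. Translating the pair and letting $\delta\to0$ along a subsequence, we conclude that (3) holds, for all weights and all $t$, with
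$$
x_1=-a,\quad x_2=a,\quad y_1=\beta-a,\quad y_2\ge\beta+a
$$
for some $|\beta|\le a$.

*Step 3: choosing the weights.* The quantity $v=w_2\gamma(\beta-a)/U(\beta)$ can take any value in $[0,1]$, and
$$
\frac{U(\beta\pm a)}{U(\beta)}=e^{-a^2/2\mp a\beta}\big[ve^{\pm a^2}+(1-v)e^{\mp a^2}\big].
$$
The ratio of the two brackets ranges over $[e^{-2a^2},e^{2a^2}]$. Since $|\beta|\le a$, some $v$ gives $U(\beta+a)=U(\beta-a)$. The common value equals their geometric mean, while the brackets have arithmetic mean $\cosh(a^2)$. Hence
$$
\frac{U(\beta\pm a)}{U(\beta)}\le e^{-a^2/2}\cosh(a^2)=\frac{2}{3^{3/4}}.
$$
Finally, $(\log U)''\le-1+a^2<0$. So $U$ decreases beyond $\beta+a$, and $U(y_2)\le U(\beta+a)$. Applying (3) at $t=\beta$ gives $C\ge C_*$. ∎

### A.3 Proof of Theorem 3

**Lemma 2 (A Gaussian Chord Inequality).** *Let $u<v$, and let $\chi$ be the affine function agreeing with $\gamma$ at $u$ and $v$. Then*
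$$
\chi(y)\ge\big(\Phi(u)+\bar\Phi(v)\big)\gamma(y)\qquad\text{for all }y\in[u,v].
$$

*Proof.* We first note that
$$
\bar\Phi(y)\le\gamma(y)/(2+y)\qquad(y\ge0). \tag{4}
$$
The right side minus the left vanishes at $0$ and at infinity. Its derivative is $\gamma(y)[(2\pi)^{-1/2}-(1+y)^2/(2+y)^2]$, which changes sign once, from positive to negative. This proves (4).

Let $\rho=\min_{[u,v]}\chi/\gamma\in(0,1]$ and $P=\Phi(u)+\bar\Phi(v)$. We must show $P\le\rho$, and may assume $\rho<1$. The minimum is then attained at an interior point $w$. By reflection, assume $w\ge0$. The function $\chi-\rho\gamma$ has a minimum of zero at $w$. The first- and second-order conditions give
$$
\chi(y)=\rho\gamma(w)(1+w^2-wy),\qquad w\le1.
$$

*Case $u\le0$.* By (4) and $w\le(1+w^2)/2$,
$$
\Phi(u)\le\frac{\chi(u)}{2+|u|}=\rho\gamma(w)\frac{1+w^2+w|u|}{2+|u|}\le\rho\gamma(w)\frac{1+w^2}{2}.
$$
Since $v>w\ge0$, also $\bar\Phi(v)\le\chi(v)/2\le\rho\gamma(w)/2$. Adding these gives $P\le\rho\gamma(w)(1+w^2/2)\le\rho$.

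*Case $u>0$.* The line $\chi/\rho$ is tangent to $\gamma$ at $w$. Taylor's formula gives
$$
\gamma(u)\Big(\frac1\rho-1\Big)=\int_u^w(y-u)(1-y^2)\gamma(y)\,dy.
$$
For $0<u\le y\le1$, we have $y-u\le y(1-u)\le y\gamma(u)$ and $y(1-y^2)\le2/\sqrt{27}<(2\pi)^{-1/2}$. Therefore
$$
1-\rho\le\frac1\rho-1\le\Phi(w)-\Phi(u)\le1-P.\qquad∎
$$

To prove the theorem, fix $\eta_0$. The claim is immediate if $g(\eta_0)\le\alpha$ or if $g>\alpha$ everywhere. Otherwise, let $(\eta_-,\eta_+)$ be the component of $\{g>\alpha\}$ containing $\eta_0$. Given $H=h$, the audit passes with probability at most
$$
P_h=\Phi(u)+\bar\Phi(v),\qquad u=\sqrt{N_2}(\eta_--\hat\mu_2),\quad v=\sqrt{N_2}(\eta_+-\hat\mu_2).
$$
If both endpoints are finite, write $\eta_0=s\eta_-+(1-s)\eta_+$. By (1) and Lemma 2,
$$
P_h\,\ell_h(\eta_0)\le s\,\ell_h(\eta_-)+(1-s)\,\ell_h(\eta_+).
$$
The weight $s$ does not depend on $h$. Multiplying by $\xi(h)$ and integrating bounds the type I error by $sg(\eta_-)+(1-s)g(\eta_+)\le\alpha$.

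If $\eta_-=-\infty$, letting $u\to-\infty$ in Lemma 2 gives $P_h\ell_h(\eta_0)\le\ell_h(\eta_+)$. The error is then at most $g(\eta_+)\le\alpha$. The case $\eta_+=\infty$ is symmetric. ∎

### A.4 Proof of Theorem 4

**The First Stage.** Fix an integer $J\ge2$, let $L=\lfloor T^{1/(J+1)}\rfloor$, and take $T$ large. Draw $I$ uniformly from $\{1,\dots,J\}$. Pull arm 2 exactly $n_2=L^I$ times and arm 3 exactly $n_3=L^{J+1-I}$ times. This takes at most $2T/L$ rounds. If a rerun draws $I'>I$, its first stage pulls arm 2 at least $L$ times as often. If $I'<I$, the same holds for arm 3.

For parts 1 and 2, take $J>2/\alpha$ and $\tau=L^{1/8}$. The design has a parameter $\zeta=(\zeta_2,\zeta_3)\in[0,1]^2$, and the true nuisance is $\eta=\zeta$. Say that arm $a$ *matches* if its first-stage mean is within $\tau/\sqrt{n_a}$ of $\zeta_a$. Both arms match with probability at least $1-4\bar\Phi(\tau)\to1$. We use two endings.

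- *Design 1.* If arm 2 matches, pull arm 1 exactly $L^{J+1-I}$ times. Otherwise pull it $\lfloor T/2\rfloor$ times. Give all remaining rounds to arm 3.
- *Design 2.* Use the screening experiment of level $\lambda$ that continues exactly when both arms match.

Both designs pull every arm at least $L$ times.

**The Rule Cannot Locate $\zeta$.** Draw $\zeta$ uniformly from $[0,1]^2$, and write $\tilde\eta=(\tilde\mu_2,\tilde\mu_3)$. We claim that, with probability tending to one,
$$
|\tilde\mu_a-\zeta_a|>2\tau/\sqrt{Ln_a} \tag{5}
$$
for $a=2$ under Design 1, and for both $a=2,3$ under Design 2.

Couple the experiment with one that always acts as if both arms matched. The histories agree with probability tending to one. In the auxiliary experiment, condition on $I$ and the other coordinate of $\zeta$. The action sequence is then fixed, and the sample mean $Y\sim N(\zeta_a,1/n_a)$ is sufficient for $\zeta_a$. Since the rule does not depend on the design, the conditional law of $\tilde\mu_a$ given $Y$ does not involve $\zeta_a$.

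The joint density of $(\zeta_a,Y)$ is at most $\sqrt{n_a/(2\pi)}$. Splitting according to whether $Y\in[-1,2]$ gives
$$
\mathbb P(|\tilde\mu_a-\zeta_a|\le\varepsilon)\le2\bar\Phi(\sqrt{n_a})+3\cdot2\varepsilon\sqrt{n_a/(2\pi)}.
$$
At $\varepsilon=2\tau/\sqrt{Ln_a}$, this is $O(L^{-3/8})$, proving the claim.

Suppose (5) holds and the simulation variances are at most 4. In a rerun whose first stage pulls arm $a$ at least $Ln_a$ times, that arm matches with probability at most $2\bar\Phi(\tau/2)$.

**Part 1.** Under Design 1, each arm's count is independent of its own outcomes. Hence, with probability tending to one, all of the following hold:

- arm 2 matches and satisfies (5);
- all sample variances are at most 4;
- $|\hat\mu_1-\theta_0|\ge L^{-1/4}/\sqrt{N_1}$, where $N_1=L^{J+1-I}$.

Condition on such an outcome and consider a rerun. If $I'<I$, it pulls arm 1 at least $LN_1/3$ times, because $\lfloor T/2\rfloor\ge L^{J+1}/3$. If $I'>I$, the same is true unless arm 2 matches. The probability that the rerun's sample mean is at least as far from $\theta_0$ as $\hat\mu_1$ is therefore at most
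$$
\frac1J+2\bar\Phi(\tau/2)+2\bar\Phi\Big(\frac{L^{1/4}}{2\sqrt3}\Big).
$$
This is below $\alpha/2$ for large $T$, so the resimulation test rejects.

Thus the rejection probability, averaged over $\zeta$, tends to one. By the reverse Fatou lemma, its limit superior is one for almost every $\zeta$. Fix any such $\zeta$.

**Part 2.** Under Design 2, suppose (5) holds for both arms. A rerun with $I'\ne I$ continues with probability at most $2\bar\Phi(\tau/2)$. So $g(\tilde\eta)\le1/J+2\bar\Phi(\tau/2)\le\alpha$ for large $T$, and the audit passes.

The audited rejection probability is at most $\lambda$ for every $\zeta$, and its average over $\zeta$ tends to $\lambda$. The reverse Fatou lemma again supplies a fixed $\zeta$ with limit superior $\lambda$.

**Part 3.** Let $q=\Phi(b+2)-\Phi(b+1)$ and choose $J>\max\{2,2C/q^2\}$. Use the same first stage in a screening experiment of any level $\lambda$. Continue exactly when $\sqrt{n_a}\,\hat\mu_a\in[b+1,b+2]$ for both $a=2,3$. Then $g(0)=\lambda q^2$.

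If the candidate rejects, every point $\eta$ of the audited box has $\mu_a\ge1/\sqrt{n_a}$ for both arms. In a rerun at that point with $I'\ne I$, one of the two standardized first-stage means has expectation at least $\sqrt L$. Hence, for large $T$,
$$
g(\eta)\le\lambda\big(1/J+\bar\Phi(\sqrt L-b-2)\big)\le2\lambda/J.
$$
With $\alpha=2\lambda/J$, every rejection passes the audit. The type I error at $\eta=0$ is then $\lambda q^2>C\alpha$. ∎

## Appendix B: Limitations and Broader Impacts

**Limitations.** Our guarantees require a correctly specified arm model, and the sharpness and single-value results require Gaussian arms with known variance. The candidate may run simulations internally, but it must be fixed in advance and rerun in full during the audit. Adjusting its threshold until the audit passes is not covered. In particular, $C_*$ does not bound the error of the unaudited plug-in resimulation test.

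We prove no general bound on confidence set width, since null values whose audits fail remain in the set. The lower bounds use constructed designs, and those in Theorems 1, 2 and 4(3) also choose the level $\alpha$. They do not show that optimism fails for the three design families treated in [1].

**Broader Impacts.** Adaptive trials are often supported by simulations at plausible parameter values. For the models studied here, our results specify how those values can be chosen from the trial's own data while keeping a finite-sample error guarantee.
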